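# COUPLING IDENTICAL CHANNELS TO SATISFY TWO-SIDED SINGULAR VALUE INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## Abstract

When a plant consists of $m$ identical noninteracting channels and the requirements are upper bounds on closed loop singular values, nothing is lost by compensating each channel separately. This paper examines what happens when lower bounds are imposed as well. The inequalities are strict and apply at all frequencies. The constrained matrices have the form $aI+bQ$, with $Q$ a real Youla parameter of unrestricted order and $b$ nonzero at every frequency. With one two-sided inequality, coupling the channels never helps. With two, the least feasible number of channels can be any positive integer, and there are requirements which an infinite array can meet but no finite array can. For any number of inequalities, feasibility with $m$ channels is equivalent to a root location condition on one polynomial of degree $m$, and feasibility with some finite number of channels is equivalent to an infinite dimensional convex condition.

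## 1. Introduction

Polak and Wardi [P.1] formulated control system design in terms of upper *and lower* frequency dependent bounds on all the singular values of several transfer function matrices. Such bounds single out no direction in the input or output space. Suppose that the plant singles out none either, because it consists of $m$ identical channels which do not interact. Can a compensator that couples the channels meet bounds that no separate compensation can meet? If so, how many channels must be coupled?

For convex requirements the answer is no, by averaging. Results of this kind are available for much more general symmetries [B.1, C.1]. Lower bounds destroy convexity, even for constant matrices [M.2]. Nonconvex frequency domain design for a single channel has been studied through analytic selections and polynomial hulls [F.1, H.1], and additional inputs and outputs are known to help in the simultaneous stabilization of generic plants [G.1]. We know of no earlier treatment of the question above.

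We consider strict inequalities over the whole frequency range, under the nondegeneracy Assumption 2.1 and with no limit on the compensator order. Section 2 shows that coupling is useless for one two-sided inequality. Section 3 gives two criteria for feasibility. Our main result, in Section 4, concerns two inequalities. For every $N$, two inequalities can be chosen so that the feasible numbers of channels are exactly the multiples of $N$. They can also be chosen so that only an infinite array satisfies them.

Several ideas are borrowed. Representing an algebraic curve by an analytic matrix function with normal boundary values is familiar in operator theory [A.1, A.2], and our construction by spectral factorization resembles that of [G.2]. The convex criterion rests on a theorem of Duval and Sibony [D.2]. The obstruction in Section 4 is the nonnegativity of linking numbers, whose role in describing boundaries of varieties was established by Alexander and Wermer [A.3].

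## 2. The problem and the cases in which it decouples

We work in discrete time, with $z$ the delay and $\mathbb T$ the unit circle. A bilinear transformation gives the continuous time version. A function is *stable* if it is rational, has real coefficients, and has no pole in $|z|\le 1$.

Consider a stabilizable channel with one control input, one measurement and $L$ scalar closed loop transfer functions of interest. For $m$ copies of this channel and a full $m\times m$ stabilizing compensator, the Youla parametrization [Y.2] gives the closed loop matrices

$$G_\nu=a_\nu I+b_\nu Q,\qquad \nu=1,\dots,L. \tag{2.1}$$

Here $a_\nu,b_\nu$ are stable scalars independent of $m$, and $Q$ is a stable $m\times m$ matrix. Separate compensation corresponds to diagonal $Q$.

**Assumption 2.1:** No $b_\nu$ vanishes on $\mathbb T$. ¤

After division by $b_\nu$, two-sided bounds on the singular values of (2.1) become

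$$P_m:\quad \ell_\nu(z)<\sigma_{\min}\big(Q(z)-c_\nu(z)I\big)\le\sigma_{\max}\big(Q(z)-c_\nu(z)I\big)<u_\nu(z)\quad\forall z\in\mathbb T,\ \forall\nu. \tag{2.2}$$

A *specification* is a list of $L\ge1$ triples $(c_\nu,\ell_\nu,u_\nu)$ of continuous functions on $\mathbb T$. We require $c_\nu(\bar z)=\overline{c_\nu(z)}$, and that $\ell_\nu,u_\nu$ be real and unchanged by $z\mapsto\bar z$. A negative $\ell_\nu$ means that the lower bound is absent. A *design* is a stable $Q$ satisfying (2.2). We define

$$M\triangleq\{m\ge1\mid P_m\text{ has a design}\}. \tag{2.3}$$

Direct sums show that $M$ is closed under addition. Separate compensation succeeds exactly when $1\in M$.

The admissible scalar values at $z$ form the bounded open set

$$X_z\triangleq\{y\in\mathbb C\mid \ell_\nu(z)<|y-c_\nu(z)|<u_\nu(z)\ \ \forall\nu\}. \tag{2.4}$$

We write $X\triangleq\{(z,y)\mid z\in\mathbb T,\ y\in X_z\}$.

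**Proposition 2.1:** Suppose that there are no lower bounds, or that $L=1$. If $M\neq\emptyset$, then $1\in M$.

**Proof:** Let $Q$ be a design and let $q_0=m^{-1}\operatorname{tr}Q$. Then $|q_0-c_\nu|<u_\nu$ for all $\nu$, which settles the first case.

For $L=1$ we use the classical construction of a unimodular interpolant. By the Weierstrass and Fejér–Riesz theorems, there is a real polynomial $f$ with

$$\max\{\ell_1,|q_0-c_1|\}<|f|<u_1\quad\text{on }\mathbb T.$$

Put $h=(q_0-c_1)/f$. Choose a real Laurent polynomial $g$ with $|g|<1$ and $|g-h|<\eta$ on $\mathbb T$, and write $g^*(z)=g(1/z)$. The function $\varphi=(g+z^N)/(1+z^Ng^*)$ has modulus one on $\mathbb T$, and

$$\varphi-g=\frac{z^N(1-gg^*)}{1+z^Ng^*}.$$

For large $N$ the numerator is a polynomial, and $z^Ng^*$ is a polynomial of modulus less than one in the closed disc. Hence $q=q_0+f(\varphi-g)$ is stable. Since $q-c_1=f(\varphi+h-g)$, its modulus lies between $(1-\eta)|f|$ and $(1+\eta)|f|$. For small $\eta$, $q$ is a design. ¤

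**Example 2.1:** Let $b=(2z^2-1)/(2-z^2)$, and let $c$ be the continuous square root of $b$ on $\mathbb T$ with $c(1)=1$. The matrix

$$Q=\begin{pmatrix}0&-1\\ b&0\end{pmatrix}$$

is unitary on $\mathbb T$, with eigenvalues $\pm ic$. All singular values of $Q$ equal $1$, and all those of $Q-cI$ equal $\sqrt2$.

If we prescribe these two values with a small tolerance, a scalar design must be uniformly close to $ic$ or to $-ic$. Neither function is a uniform limit of functions analytic in the closed disc, because $b$ has simple zeros there. For a small enough tolerance, therefore, two channels succeed and one fails, even if complex coefficients are allowed. ¤

We now proceed to characterize feasibility in general.

## 3. Two criteria for feasibility

A *real monic polynomial of degree $m$* will mean

$$\chi(z,y)=y^m+\chi_{m-1}(z)y^{m-1}+\dots+\chi_0(z),$$

where the $\chi_j$ are real polynomials.

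We shall repeatedly use the following consequence of the triangle inequality. If $N$ is normal, with spectrum in a compact set $K$, and $\|Q-N\|\le\eta$, then for every unit vector $x$,

$$\min_{y\in K}|y-c|-\eta\ \le\ \|(Q-cI)x\|\ \le\ \max_{y\in K}|y-c|+\eta. \tag{3.1}$$

The same bounds hold for $(Q-cI)^*$, and they remain valid for operators on a Hilbert space.

**Lemma 3.1:** Let $\chi$ be a real monic polynomial of degree $m$ and let $\eta>0$. There is a stable $m\times m$ matrix $Q$ such that, for every $z\in\mathbb T$, $Q(z)$ is within $\eta$ of a normal matrix with characteristic polynomial $\chi(z,\cdot)$. If $\chi(1,y)=y^k(y-1)^{k'}$, we may also require $Q(1)=\operatorname{diag}(0_k,I_{k'})$.

**Proof:** Roots depend continuously on coefficients, so for the first assertion we may perturb $\chi$ slightly. Adding a small real constant makes its discriminant in $y$ a nonzero polynomial in $z$. Replacing $z$ by $\rho z$, with a suitable $\rho$ near one, then removes the zeros of the discriminant from $\mathbb T$.

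For $z\in\mathbb T$, let $y_1,\dots,y_m$ be the roots, which are now distinct. Let $\Lambda=\operatorname{diag}(y_j)$, and let $V$ have rows $(1,y_j,\dots,y_j^{m-1})$. The companion matrix $C(z)$ of $\chi$ is a real polynomial matrix with $VC=\Lambda V$. The matrix $\Sigma=V^*V$ does not depend on the ordering of the roots. It is continuous and positive definite, and $\Sigma(\bar z)=\overline{\Sigma(z)}$.

Given $\eta'\in(0,1)$, a sufficiently high Fejér mean $\Sigma'$ of $\Sigma$ satisfies

$$(1-\eta')\Sigma\le\Sigma'\le(1+\eta')\Sigma.$$

It is a real Laurent polynomial, positive definite on $\mathbb T$. By the spectral factorization theorem [Y.1], $\Sigma'=F^*F$ on $\mathbb T$, with $F$ and $F^{-1}$ stable. Set

$$Q\triangleq FCF^{-1}=T\Lambda T^{-1},\qquad T\triangleq FV^{-1}.$$

Then $Q$ is stable and $\|T^*T-I\|\le\eta'$. If $U$ is the unitary polar factor of $T$, it follows that $\|Q-U\Lambda U^*\|=O(\eta')$, uniformly on $\mathbb T$. This proves the first assertion.

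For the second, suppose that $\eta<1$ and apply the first with $\eta/4$. The real matrix $Q(1)$ is within $\eta/4$ of a Hermitian projection of rank $k'$, and so is its symmetric part. That symmetric part is therefore within $\eta/4$ of a real orthogonal projection $\Pi$ of rank $k'$, which gives $\|Q(1)-\Pi\|\le3\eta/4$. Add the constant $\Pi-Q(1)$ to $Q$ and make a real orthogonal change of basis. ¤

**Theorem 3.1:** We have $m\in M$ if and only if there is a real monic polynomial $\chi$ of degree $m$ such that all roots of $\chi(z,\cdot)$ lie in $X_z$, for every $z\in\mathbb T$.

**Proof:** The modulus of an eigenvalue lies between the extreme singular values. Hence the eigenvalues of a design $Q(z)$ lie in $X_z$. Approximating the coefficients of $\det(yI-Q(z))$ by their Taylor polynomials gives $\chi$.

Conversely, by compactness, the roots of $\chi$ satisfy the inequalities in (2.4) with a uniform margin. Apply Lemma 3.1 with $\eta$ less than this margin, and use (3.1). ¤

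In general, satisfactory characteristic loci [M.1] do not guarantee satisfactory singular values [D.1]. Theorem 3.1 shows that for identical channels the two kinds of requirement are nevertheless feasible in exactly the same cases.

Next we ask whether $M$ is nonempty. For a plurisubharmonic function $U\not\equiv-\infty$, let $S(U)$ be the complement of the largest open set on which $U$ is pluriharmonic. Let $\mathcal U$ be the set of plurisubharmonic functions $U(z,y)$, each defined on some cylinder $\{|z|<\rho\}\times\mathbb C$ with $\rho>1$, such that

$$S(U)\text{ is bounded},\qquad S(U)\cap\{|z|\le1\}\ne\emptyset,\qquad S(U)\cap(\mathbb T\times\mathbb C)\subset X. \tag{3.2}$$

On a common domain, $S(U+U')=S(U)\cup S(U')$. Thus $\mathcal U$ is a convex cone.

We need the following consequence of the Duval–Sibony theorem on positive closed currents and rational convexity [D.2].

**Proposition 3.1 (Duval and Sibony):** Let $U$ be continuous and plurisubharmonic on $\mathbb C^n$. Let $E$ be a compact set disjoint from $S(U)$, and let $O$ be an open set meeting $S(U)$. Then there is an entire function which has a zero in $O$ and none on $E$. ¤

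**Theorem 3.2:** The set $M$ is nonempty if and only if the convex cone $\mathcal U$ is nonempty.

**Proof:** If $Q$ is a design, then $\log|\det(yI-Q(z))|$ belongs to $\mathcal U$ for $\rho$ close to one.

Conversely, let $U\in\mathcal U$. Choose $1<\rho'<\rho''<\rho$, and choose $R$ so that $S(U)$ and $X$ lie in $\{|y|<R-1\}$. Put

$$O=\{|z|<\rho',\ |y|<R\},$$

$$E=\big((\mathbb T\times\{|y|\le R\})\setminus X\big)\cup\{|z|\le\rho',\ |y|=R\}.$$

The set $E$ is compact and disjoint from $S(U)$, while $O$ meets $S(U)$. Convolution with a narrow positive kernel preserves both properties, and makes $U$ continuous near the closed bidisc $B=\{|z|\le\rho'',\ |y|\le R+1\}$.

Let $v=\max\{\log(|z|/\rho'),\log(|y|/R)\}$. Choosing first $A_0$ and then $A_1$ large, we have $A_1v-A_0<U$ near $\bar O$, and $A_1v-A_0>U$ near $\partial B$. Take $\max\{U,A_1v-A_0\}$ on $B$ and $A_1v-A_0$ elsewhere. This function is continuous and plurisubharmonic on $\mathbb C^2$, and it agrees with $U$ near $\bar O$.

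Proposition 3.1 now gives an entire function $f$ with a zero in $O$ and none on $E$. By the argument principle, the number of zeros of $f(z,\cdot)$ in $|y|<R$ is a positive constant $m_0$ for $|z|<\rho'$. Their power sums, being contour integrals, are holomorphic in $z$. They are therefore the roots of a monic polynomial $\chi_0(z,\cdot)$ with holomorphic coefficients, and for $z\in\mathbb T$ they lie in $X_z$.

Since $X$ is invariant under conjugation, the roots of $\chi_0(z,y)\overline{\chi_0(\bar z,\bar y)}$ also lie in $X_z$. The coefficients of this product have real Taylor series. Truncating these and applying Theorem 3.1 gives $2m_0\in M$. ¤

Theorem 3.2 does not say how many channels are needed. We now turn to this question.

## 4. The number of channels that must be coupled

An *infinite design* is a finite sum $Q(z)=\sum_j f_j(z)Q_j$, with $f_j$ stable scalars and $Q_j$ bounded real operators on $\ell^2$, which satisfies (2.2) in the following sense. For $G=Q(z)-c_\nu(z)I$, the spectra of both $(G^*G)^{1/2}$ and $(GG^*)^{1/2}$ lie in $(\ell_\nu(z),u_\nu(z))$.

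**Theorem 4.1:** Let $r_1,w_1,r_2,w_2$ be positive integers, and let

$$\Gamma\triangleq\{(k,k')\in\mathbb Z_{\ge0}^2\setminus\{(0,0)\}\mid w_1k'\ge r_1k,\ \ w_2k\ge r_2k'\}. \tag{4.1}$$

There is a specification with $L=2$, with positive lower bounds and with real Laurent polynomials $c_1,c_2$, such that

a) $M=\{k+k'\mid(k,k')\in\Gamma\}$;

b) there is an infinite design $Q$ with at most $r_1+w_1+r_2+w_2$ nonzero entries in each row and column. ¤

Multiplying $Q-c_\nu I$ by a power of $z$ puts it in the form (2.1), with polynomial $a_\nu,b_\nu$. These specifications therefore arise from stable model matching problems that satisfy Assumption 2.1.

**Corollary 4.1:** Let $N\ge2$. Each of the following occurs for some specification with $L=2$:

a) $M$ is the set of positive multiples of $N$;

b) $M=\{N,N+1,N+2,\dots\}$;

c) $M$ is empty, but there is an infinite design.

**Proof:** Take $(r_1,w_1,r_2,w_2)$ to be $(N-1,1,1,N-1)$, $(N-1,1,1,2N-2)$ and $(2,1,1,1)$, respectively. ¤

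The specification will confine the eigenvalues to two moving regions, holding $k$ and $k'$ of them. One frequency band will enforce the first inequality in (4.1), and another band the second. We need some preliminary results.

For a pair of points $e=(e_+,e_-)$, a nonempty finite set $K\subset\mathbb C$ and $\eta\ge0$, define the *window*

$$W_\eta(e,K)\triangleq\Big\{y\ \Big|\ \min_{x\in K}|x-e_\pm|-\eta\le|y-e_\pm|\le\max_{x\in K}|x-e_\pm|+\eta\ \text{ for both signs}\Big\}. \tag{4.2}$$

We call it *split* if $e_+\ne e_-$ and it misses the line through $e_+$ and $e_-$.

The map $y\mapsto(|y-e_+|,|y-e_-|)$ takes each closed half plane bounded by this line homeomorphically onto a half strip, and takes the line onto the boundary of the half strip. For a split window, the rectangle defined by the bounds in (4.2) meets the half strip but not its boundary, so it lies in the interior. Hence **a split window consists of two pieces, one on each side of the line, and each piece is a rectangle in these coordinates.**

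Our first lemma places several frequency responses one after another.

**Lemma 4.1:** Let $f_1,\dots,f_n$ be stable scalar, matrix or operator functions with $f_j(-1)=f_{j+1}(1)$. Define a path on $[0,n\pi]$ by

$$\gamma((j-1)\pi+\omega)=f_j(e^{i\omega}),\qquad 0\le\omega\le\pi.$$

For $\mu>1$ there are a stable function $f^\mu$ and an increasing homeomorphism $t_\mu:[0,\pi]\to[0,n\pi]$, the latter depending only on $n$ and $\mu$, such that

$$\max_{0\le\omega\le\pi}\|f^\mu(e^{i\omega})-\gamma(t_\mu(\omega))\|\to0\quad\text{as }\mu\to\infty.$$

**Proof:** Let $\phi_j$ be the real automorphism of the disc with $\phi_j(e^{i\omega})=e^{i\psi_j(\omega)}$, where $\tan(\psi_j/2)=\mu^{-j}\tan(\omega/2)$. Set

$$t_\mu=\sum_j\psi_j,\qquad f^\mu=f_1(1)+\sum_j\big(f_j\circ\phi_j-f_j(1)\big). \tag{4.3}$$

For each $\omega$ there is an index $j$ such that $\psi_l=\pi-O(\mu^{-1/2})$ for $l<j$, and $\psi_l=O(\mu^{-1/2})$ for $l>j$. Then $t_\mu=(j-1)\pi+\psi_j+o(1)$, while $f^\mu$ telescopes to $f_j(e^{i\psi_j})+o(1)$. The errors are uniform in $\omega$, and $\gamma$ is uniformly continuous. ¤

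The second lemma supplies the band that enforces one inequality.

**Lemma 4.2:** Let $r,w$ be positive integers, and let $\mathcal F$ be a finite set of pairs $(k,k')$ of positive integers with $wk'\ge rk$. There exist numbers $\theta\in(-1,0)$ and $p\in(0,\frac12)$, continuous functions $e_\pm(\zeta)$ and $\alpha(\zeta)$ on $\mathbb T$, and real monic polynomials $\chi_{k,k'}(\zeta,y)$ for $(k,k')\in\mathcal F$, with the following properties. Put $\beta(\zeta)=\zeta^w$, and let $K(\zeta)$ consist of $\alpha(\zeta)$, $\beta(\zeta)$ and the roots of all the $\chi_{k,k'}(\zeta,\cdot)$. Then

a) $\alpha(1)=0$, $\ \chi_{k,k'}(1,y)=y^k(y-1)^{k'}$, and $e_\pm(1)=\frac{1+p}2\pm i\frac{1-p}2$;

b) for every $\zeta\in\mathbb T$, the window $W_0(e(\zeta),K(\zeta))$ is split, lies in $|y|<2$, and does not contain $\theta$;

c) $\alpha-\theta$ has winding number $-r$, and $\beta-\theta$ has winding number $w$. ¤

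This lemma is proved in Appendix A.

**Proof of Theorem 4.1:** By Gordan's lemma, $\Gamma$ is generated under addition by a finite set $\Gamma_0$, which may be empty. Every pair in $\Gamma$ has positive coordinates. We apply Lemma 4.2 twice:

- to $(r_1,w_1)$, with $\mathcal F=\Gamma_0\cup\{(w_1,r_1)\}$;
- to $(r_2,w_2)$, with $\mathcal F=\{(k',k)\mid(k,k')\in\Gamma_0\}\cup\{(w_2,r_2)\}$.

*Step 1: The schedule.* On $0\le t\le8\pi$ we define centers $e_\pm(t)$, a set $K(t)$, reference points $\alpha(t),\beta(t)\in K(t)$, and two test points $\theta_1(t),\theta_2(t)$. There are eight stages of length $\pi$. In each, a local variable $z$ runs over the upper half of $\mathbb T$ from $1$ to $-1$.

Stages 1–4 use the first application of Lemma 4.2. Throughout them, $\theta_2=4$.

| Stage | $e_\pm$ | $K,\ \alpha,\ \beta$ | $\theta_1$ |
|---|---|---|---|
| 1 | $\frac12\pm iv$, with $v$ going from $0$ to $\frac12$ | $\{0,1\},\ 0,\ 1$ | $-3$ |
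| 2 | $\frac{1+\tau}2\pm i\frac{1-\tau}2$, with $\tau$ going from $0$ to $p$ | $\{0,1\},\ 0,\ 1$ | $\theta-(3+\theta)\frac{1+z}2$ |
| 3 | as in Lemma 4.2, with $\zeta=z^2$ | as in Lemma 4.2, with $\zeta=z^2$ | $\theta$ |
| 4 | as in Stage 2, with $\tau$ going from $p$ to $0$ | $\{0,1\},\ 0,\ 1$ | $\theta-(3+\theta)\frac{1-z}2$ |

To obtain Stages 5–7, form Stages 2–4 from the second application of the lemma and apply the map $y\mapsto1-y$. Then interchange the names $e_+$ and $e_-$, the names $\alpha$ and $\beta$, and the names $\theta_1$ and $\theta_2$. Stage 8 is Stage 1 run backwards. All the data are continuous in $t$, and both centers are real at $t=0$ and $t=8\pi$.

Suppose that $K=\{0,1\}$ and $e_\pm=s\pm iv$, with $s\ge\frac12$. Averaging the squares of the two upper bounds in (4.2) shows that $W_0$ lies in the disc $|y-s|\le s$. In particular, in Stages 1, 2, 4 and 8 it lies in $0\le\operatorname{Re}y<2$, and it misses both test points.

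In Stages 2 and 4 the window is split. Indeed, the distances of any of its points from $e_+$ and $e_-$ have sum greater than $|e_+-e_-|=1-\tau$, and differ by at most $\tau<1-\tau$. Lemma 4.2 b) covers Stage 3, and reflection covers Stages 5–7.

By compactness we can fix $\eta>0$ so that $W(t)\triangleq W_\eta(e(t),K(t))$ has positive lower bounds and the following properties:

(i) it is split in Stages 2–7;

(ii) it contains neither $\theta_1(t)$ nor $\theta_2(t)$, for any $t$;

(iii) it lies in the disc $D=\{|y-\frac12|<1\}$ in Stages 1 and 8.

For a value of $\mu$ to be chosen, our specification at $e^{i\omega}$ consists of the two centers and the bounds of $W(t_\mu(\omega))$, with strict inequalities. We extend it to the lower half of $\mathbb T$ by conjugation.

*Step 2: The finite designs.* Fix $(k,k')\in\Gamma_0$ and put $\Pi=\operatorname{diag}(0_k,I_{k'})$. Apply Lemma 3.1, with accuracy $\eta/4$, to the polynomial $\chi_{k,k'}$ of the first application and to the polynomial $\chi_{k',k}$ of the second. After a permutation of coordinates, we obtain stable matrices $Q_1,Q_2$ with $Q_1(1)=\Pi$ and $Q_2(1)=I-\Pi$.

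Use $Q_1(z^2)$ in Stage 3, $I-Q_2(z^2)$ in Stage 6, and the constant $\Pi$ in the other stages. These functions match at the junctions. At every $t$, the resulting path is within $\eta/4$ of a normal matrix with spectrum in $K(t)$. For all large $\mu$, Lemma 4.1 gives a stable matrix within $\eta/4$ of this path. By (3.1), it is a design with margin $\eta/2$.

Since $\Gamma_0$ is finite, one $\mu$ serves all its elements. Direct sums then give $k+k'\in M$ for every $(k,k')\in\Gamma$.

*Step 3: The infinite design.* Construct $Q_1$ from the pair $(w_1,r_1)$ of the first application, and $Q_2$ from the pair $(w_2,r_2)$ of the second. Their sizes may differ. Take countably infinite direct sums of $Q_1$ and of $I-Q_2$.

At $\zeta=1$, each of these sums is a diagonal projection with infinitely many zeros and infinitely many ones. After a permutation of coordinates, the two projections coincide. The argument of Step 2 now applies and gives an infinite design with margin $\eta/2$ for all large $\mu$. By (4.3), each of its rows and columns has at most $r_1+w_1+r_2+w_2$ nonzero entries.

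*Step 4: There are no other feasible sizes.* In each stage the test points are given by stable functions of $z$. Lemma 4.1 therefore gives stable scalars $\theta_1^\mu,\theta_2^\mu$ that approximate their paths. We now fix $\mu$, large enough for Steps 2 and 3, and so large that the segment from $\theta_j(t_\mu(\omega))$ to $\theta_j^\mu(e^{i\omega})$ always misses $W(t_\mu(\omega))$. This is possible by (ii).

Let $Q$ be a design of any finite size $m$. Its eigenvalues on the upper half of $\mathbb T$ can be written as continuous functions $y_1(t),\dots,y_m(t)\in W(t)$. By (i), during Stages 2–7 each of them stays on one side of the line through the centers. The points $\alpha$ and $\beta$ stay on opposite sides. Suppose that $k$ eigenvalues are on the side of $\alpha$, and $k'=m-k$ on the side of $\beta$.

For a path $y(t)$, let $\Delta(y)$ be the total change in $\arg(y(t)-\theta_1(t))$. Outside Stage 3, both $\alpha-\theta_1$ and $\beta-\theta_1$ have positive real part, and they are real at the ends of every stage. Hence Lemma 4.2 c) gives

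$$\Delta(\alpha)=-2\pi r_1,\qquad\Delta(\beta)=2\pi w_1. \tag{4.4}$$

Suppose that $y_j$ is on the side of $\alpha$. Over Stages 2–7, linear interpolation in the rectangle coordinates deforms $y_j$ into $\alpha$ within $W(t)$, and therefore without meeting $\theta_1(t)$. In Stages 1 and 8, including their endpoints, we have $\theta_1=-3$ and $W(t)\subset D$. On $D$ the principal argument $\operatorname{Arg}(y+3)$ is continuous. Consequently,

$$\Delta(y_j)=\Delta(\alpha)+\operatorname{Arg}(y_j(8\pi)+3)-\operatorname{Arg}(y_j(0)+3).$$

The same formula holds, with $\beta$ in place of $\alpha$, for the other eigenvalues. Since $Q(1)$ and $Q(-1)$ are real, the principal arguments sum to zero at each end. Thus

$$\sum_j\Delta(y_j)=2\pi(w_1k'-r_1k). \tag{4.5}$$

By our choice of $\mu$, the test path can be deformed linearly into $\theta_1^\mu$ without meeting an eigenvalue, and its end values remain real. Hence (4.5) is also the change in the argument of $\det(Q-\theta_1^\mu I)$ over the upper half of $\mathbb T$. This determinant is stable and has no zero on $\mathbb T$, so the change equals $\pi$ times its number of zeros in the disc. Therefore $w_1k'\ge r_1k$.

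The reflected argument, using $\theta_2$, gives $w_2k\ge r_2k'$. Hence $(k,k')\in\Gamma$.

*Step 5: Rational centers.* Approximate the two centers within $\eta/8$ by real Laurent polynomials, and tighten all the bounds by $\eta/8$. Every design for the new specification is a design for the old one. The designs of Steps 2 and 3 have margin $\eta/2$, so they satisfy the new specification. This completes the proof. ¤

## 5. CONCLUSION

For identical channels under Assumption 2.1, with strict inequalities at all frequencies and no limit on order, the boundary lies between one two-sided inequality and two. With one, the multivariable problem is no more solvable than the scalar problem. With two, any finite number of channels can be the least that suffices, and an infinite array can succeed where every finite array fails. Feasibility of an infinite array model is therefore not a valid test of feasibility for large finite arrays. Theorem 3.2 gives the exact test.

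This has a bearing on how descent methods are started. Let the design vector consist of the coefficient matrices of a polynomial $Q$, and let the cost be invariant under $Q\mapsto O^TQO$ for orthogonal $O$. At a point $Q=qI$, the convex gradient sets of [P.1] are invariant as well, so their points nearest to the origin are multiples of the identity. The exact search directions then never couple the channels. On the problems of Corollary 4.1 a) and b), such a start cannot lead to a feasible design.

Our examples are constructed for the purpose and use widely separated frequency bands. We have not estimated the compensator order, or the number of channels needed in terms of a feasibility margin.

## Appendix A: Proof of Lemma 4.2

Put $g(\zeta)=(1-\zeta)\zeta^{-r}$. Choose $\delta\in(0,1)$ so that $\operatorname{Re}\zeta^r>0$ whenever $|1-\zeta|\le\delta$. For a small $\varepsilon>0$, to be fixed last, define

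$$\alpha=\varepsilon g,\qquad\theta=-\varepsilon\delta,$$

$$\chi_{k,k'}(\zeta,y)=y^k\big[(y-\zeta^w)^{k'}-(-\zeta^w)^{k'}\big]+(-\zeta^w)^{k'}\big(y-\varepsilon g(\zeta)\big)^k. \tag{A.1}$$

Since $wk'\ge rk$, no negative power of $\zeta$ occurs in (A.1). It is therefore a real monic polynomial of degree $k+k'$, and it equals $y^k(y-1)^{k'}$ at $\zeta=1$.

**Fact 1:** The function $g+\delta$ has no zero on $\mathbb T$ and has winding number $-r$.

**Proof:** Consider $\zeta^r(g+\delta)=1-\zeta+\delta\zeta^r$ on the closed disc. It cannot vanish where $|1-\zeta|>\delta$, and it has positive real part where $|1-\zeta|\le\delta$. Thus it has no zero in the closed disc. ¤

Since $\alpha-\theta=\varepsilon(g+\delta)$ and $|\theta|<1$, part c) follows.

**Fact 2:** As $\varepsilon\to0$, the polynomial $\chi_{k,k'}(\zeta,\cdot)$ has $k'$ roots of the form $\zeta^w+o(1)$ and $k$ roots of the form $\varepsilon(g(\zeta)+o(1))$, uniformly in $\zeta\in\mathbb T$.

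**Proof:** Uniformly for $\zeta\in\mathbb T$ and bounded $y$,

$$\chi_{k,k'}(\zeta,y)\to y^k(y-\zeta^w)^{k'},\qquad\varepsilon^{-k}\chi_{k,k'}(\zeta,\varepsilon y)\to(-\zeta^w)^{k'}\big(y-g(\zeta)\big)^k.$$

Apply Rouché's theorem near $\zeta^w$ in the first limit, and near $g(\zeta)$ in the second. ¤

The roots near $\zeta^w$ may be spread over a distance much greater than $\varepsilon$. Since the two pieces of a window are mirror images, the piece near zero must then be correspondingly large. We choose the centers so that this piece extends away from $\theta$.

Let $v=(g+\delta)\zeta^{-w}$ and $v_0=\min_{\mathbb T}|v|>0$. For a small $\kappa>0$, set

$$e_\pm=\zeta^w\Big(\frac{1+\kappa v}2\pm i\,\frac{1-\kappa v}2\Big). \tag{A.2}$$

Since $v(1)=\delta$, part a) holds with $p=\kappa\delta$.

**Fact 3:** If first $\kappa$ and then $\varepsilon$ are chosen sufficiently small, part b) holds.

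**Proof:** We use the rotated coordinate $x=\zeta^{-w}y$. As $\kappa,\varepsilon\to0$, the centers tend uniformly to $(1\pm i)/2$, and $K$ tends uniformly to $\{0,1\}$. The window for these limiting data is $\{0,1\}$. For small $\kappa$ and $\varepsilon$, the window therefore lies in a small neighborhood of $\{0,1\}$. In particular, it is split and lies in $|y|<2$.

It remains to exclude $x_0=\zeta^{-w}\theta=O(\varepsilon)$. By Fact 2, every point of $K$ has one of the forms

$$x=x_0+\varepsilon(v+o(1))\qquad\text{or}\qquad x=1+o(1). \tag{A.3}$$

Let $d_\pm(x)=|\zeta^wx-e_\pm|$. By (A.2), the rotated centers lie on the perpendicular bisector of the segment from $\kappa v$ to $1$. Hence $d_\pm(1)=d_\pm(\kappa v)$.

When $\kappa=0$, the gradients of $d_+$ and $d_-$ at $x=0$ are orthonormal. For each $\zeta$ we can therefore choose $d\in\{d_+,-d_+,d_-,-d_-\}$ whose derivative along $v$, at $x=0$ and $\kappa=0$, is at least $v_0/\sqrt2$. Fix $\kappa$ so small that, for every $\zeta$, this derivative is at least $v_0/2$ throughout the disc $|x|\le\kappa\max_{\mathbb T}|v|$. Then

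$$d(1)-d(0)=d(\kappa v)-d(0)\ge\kappa v_0/2.$$

Now let $\varepsilon\to0$. For the two kinds of point in (A.3) we obtain, respectively,

$$d(x)-d(x_0)\ge\varepsilon\big(v_0/2-o(1)\big),\qquad d(x)-d(x_0)\ge\kappa v_0/2-o(1),$$

uniformly in $\zeta$. For small $\varepsilon$ both right sides are positive. Thus $d(x_0)<\min_K d$, which means that $\theta$ violates one of the four inequalities defining $W_0$. ¤
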